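\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{system}{System}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ii}{{\mathrm i}}

\title{Continuity in the parameter and almost sure stability in stochastic filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain whose kernel depends on an unknown parameter is observed through a bounded scalar function in Gaussian noise. We ask how continuously the optimal filter must depend on the parameter, in mean, for the Bayesian adaptive filter to merge with the true one almost surely. For kernels that are uniformly mixing with respect to one reference measure, and posteriors that contract at a polynomial rate, we characterize the moduli of continuity $\omega$ that guarantee this. If the noiseless observation has a density bounded above and below on an interval, the condition is
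\[
\frac{\log(1/\omega(t))}{(\log(1/t))^{1/4}\,\log\log(1/t)}\longrightarrow\infty\qquad(t\downarrow0).
\]
When the condition fails, there is a one-parameter system in which the Bayesian filter is stable in mean but almost surely unstable at every parameter value, and every other estimator is almost surely unstable at almost every value. We also show that if the kernels are mixing, but not uniformly, then posterior consistency and Lipschitz continuity in mean do not even give stability in mean. This corrects a lemma of Papavasiliou.
\end{abstract}

\bigskip
{\bf Key words:} nonlinear filtering, adaptive estimation, almost sure stability, polynomial approximation.

\bigskip
{\bf AMS subject classifications:} 60G35, 62M20, 62F15, 41A10.

\section{Introduction}

The optimal filter of a partially observed Markov chain can be computed only if the transition kernel is known. When the kernel contains an unknown parameter, one may put a prior on the parameter and filter the state and the parameter together. The resulting adaptive filter is called stable if it merges with the filter that uses the true value. The stability theorems for mixing or ergodic signals (\cite{AZ}, \cite{DG}, \cite{vH1}) do not apply, because the parameter never moves. Neither does the observability theory of \cite{vH2}, since the true law of the observation sequence is typically singular with respect to the Bayesian one.

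Papavasiliou \cite{P} proposed a general principle for this situation. Suppose that each kernel is mixing, that the posterior of the parameter is consistent, and that the filters are continuous in the parameter in expected total variation, uniformly in time. Then the adaptive filter should be stable in mean \cite[Lemma 5.1]{P}. The continuity is obtained there from differentiability of the kernel and the estimates of Le Gland and Oudjane \cite{LO}. Posterior consistency has since been proved for much larger classes of models (\cite{DOR}), and there are rates for finite state spaces (\cite{GR}, \cite{V}). Errors of plug-in filters on finite state spaces are bounded in \cite{DGL}. These works give sufficient conditions. We know of no result that says how much continuity is needed.

We answer this question for almost sure stability, which is the relevant notion when a filter is run on a single record. Let $\omega$ be the modulus of continuity in mean and put $L=\log(1/t)$. We assume scalar observations, uniform mixing with a common reference measure, and polynomial contraction of the posterior. The answer then depends only on the law $\pi$ of the noiseless observation under the reference measure, and Theorem \ref{main} gives it for every non-degenerate $\pi$. In particular:
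\begin{itemize}
\item Every modulus is sufficient if and only if both endpoints of the support of $\pi$ are atoms.
\item If $\pi$ has a density bounded above and below on an interval, $\omega$ is sufficient if and only if $\log(1/\omega(t))/(L^{1/4}\log L)\to\infty$. Densities that vanish rapidly at the endpoints produce every exponent between $1/4$ and $1/2$.
\item A modulus is sufficient for all $\pi$ at once if and only if
\[
\liminf_{t\downarrow0}\ \log(1/\omega(t))/(L^{1/2}\log L)>0.
\]
\end{itemize}
The lower bounds apply to all estimators of the filter, at almost every parameter value. The upper bounds do not follow from Markov's inequality and the Borel--Cantelli lemma, since the expected errors that they allow decay more slowly than any power of $n$. The mechanism is that Gaussian noise produces observations of size $\sqrt{\log n}$ before time $n$. The filter at such observations is determined by its values at ordinary observations only through an ill-conditioned extrapolation, and we compute the cost of that extrapolation.

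The same estimate proves the principle of \cite{P} under uniform mixing. Without uniformity the principle is false: Theorem \ref{mean} gives a system that satisfies the hypotheses of \cite[Lemma 5.1]{P} and violates its conclusion. This system is not a counterexample to \cite[Theorem 5.2]{P}, which has an additional hypothesis on the derivative of the kernel. All references to \cite{P} use the numbering of the arXiv version.

Several of our tools are borrowed. The duality between polynomial approximation and nearly indistinguishable Gaussian mixtures is that of \cite{LNS} and \cite{CL}; see also \cite{PW}. The approximation of exponentials by truncating a random walk in the index of the Chebyshev polynomials is described in \cite{SV}. Priors whose components jointly imitate the truth appear in \cite{BSW}. A gap between mean and almost sure consistency is known in the prediction of arbitrary ergodic processes (see \cite{GMY}), whereas our almost surely unstable systems have independent observations.

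Section 2 contains the definitions. In section 3, we give a criterion for polynomial contraction of the posterior. In section 4, we pass from continuity in mean to continuity along a given record, and section 5 treats stability in mean. In section 6, we compute the cost of extrapolation. Section 7 contains the almost surely unstable systems and the main theorem.

\section{Definitions and Assumptions}

Let $E$ and $(\Theta,d)$ be Polish spaces. We use the model of \cite{P} with scalar observations, rescaled so that the noise has variance one.

\begin{system}\label{sys}
The signal $\{X_n\}_{n\ge0}$ is a Markov chain on $E$ with initial law $\mu$ and Feller kernel $K_\theta$, measurable in $\theta\in\Theta$. For each $\theta$ there are $\epsilon_\theta>0$ and a probability measure $\lambda_\theta$ with
\begin{equation}\label{mix}
\epsilon_\theta\lambda_\theta\le K_\theta(x,\cdot)\le\epsilon_\theta^{-1}\lambda_\theta,\qquad x\in E.
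\end{equation}
The observations are $Y_n=h(X_n)+V_n$, $n\ge1$. Here $h:E\to\R$ is bounded and continuous, and the $V_n$ are independent standard Gaussian variables, independent of $X$, with density $g$.
\end{system}

We write $\PP_\theta$ for the law of the system and $\PP_u$ for the joint law when $\theta$ has prior $u$. The corresponding densities of $(Y_1,\dots,Y_n)$ are $q^n_\theta$ and $q_u^n$, and $\nu_\theta$ is the stationary law of one observation. Given $Y_1,\dots,Y_n$, let $\Psi_n^\theta$ be the law of $X_n$ under $\PP_\theta$, and let $Z_n$ be the law of $\theta$ under $\PP_u$. The adaptive filter is
\[
\Psi^u_n=\int_\Theta\Psi_n^\theta\,Z_n(d\theta).
\]
The total variation norm $\|\cdot\|$ is normalized so that singular probability measures are at distance $2$. The adaptive filter is {\it stable in mean}, or {\it almost surely stable}, at $\alpha$ if $\|\Psi_n^u-\Psi_n^\alpha\|\to0$ in that sense under $\PP_\alpha$. The letters $c,C$ denote positive constants that may change from line to line.

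The continuity hypothesis of \cite[Lemma 5.1]{P} is that
\[
\rho(\theta,\alpha):=\sup_{n\ge1}\E_\alpha\|\Psi_n^\theta-\Psi_n^\alpha\|
\]
tends to zero as $\theta\to\alpha$. A {\it modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We use three conditions.

\medskip\noindent
{\bf Uniform mixing (M):} {\it (\ref{mix}) holds with $\epsilon_\theta=\epsilon$ and $\lambda_\theta=\lambda$ independent of $\theta$. We call $\pi=\lambda\circ h^{-1}$ the profile, and assume that it is not a point mass.}

\medskip\noindent
{\bf Contraction at $\alpha$ (P):} {\it for some $\zeta>0$, $Z_n\{\theta:d(\theta,\alpha)>n^{-\zeta}\}\to0$, $\PP_\alpha$-a.s.}

\medskip\noindent
{\bf Continuity at $\alpha$ (C$_\omega$):} {\it $\rho(\theta,\alpha)\le C\omega(d(\theta,\alpha))$ for all $\theta$.}

\medskip
We need two known facts.
\begin{itemize}
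\item[(F1)] Under (M), two filters that use the same kernel and the same $m$ observations, but start from different laws, differ by at most $2(1-\epsilon^2)^m$ (\cite{DG}, \cite[Section 4.3]{CMR}).
\item[(F2)] Suppose that every row of a kernel dominates $\epsilon$ times one probability measure, and $|f|\le1$. For any initial law, the average of $f$ over $n$ steps differs from its stationary mean by more than $t$ with probability at most $Ce^{-cn\epsilon^2t^2}$, with absolute constants (\cite{GO}). This applies also to the chain $(X_n,Y_n)$.
\end{itemize}

\begin{remark}
Under (M), changing $\mu$ multiplies the law of the observations by a density between $\epsilon^2$ and $\epsilon^{-2}$. Together with (F1), this shows that stability is unaffected if the true initial law differs from the one used by the adaptive filter. We therefore keep $\mu$ fixed.
\end{remark}

Let $[a,b]$ be the smallest closed interval carrying $\pi$, and put $\Delta=b-a$ and $\nu=\pi*g$. The norms of $L^1(\pi)$ and $L^1(\nu(y)dy)$ are denoted by $\|\cdot\|_\pi$ and $\|\cdot\|_\nu$. For $z\in[a,b]$ and bounded $\phi$, set
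\[
\ell_y(z)=\frac{g(y-z)}{\nu(y)},\qquad e_y(z)=\frac{e^{yz}}{\int e^{yz'}\pi(dz')},\qquad T\phi(y)=\int\phi\,\ell_y\,d\pi .
\]

\begin{definition}
For $\delta>0$, let
\[
\beta(y,\delta)=\inf\{\|\chi\|_\infty:\ \|\ell_y-g*\chi\|_\pi\le\delta\},
\]
where $\chi$ ranges over bounded Borel functions on $\R$. The {\bf amplification factor} of $\pi$ is $B(r,\delta)=1\vee\sup_{|y|\le r}\beta(y,\delta)$.
\end{definition}

Thus $\beta(y,\delta)$ is the size of the weights needed to imitate conditioning on the value $y$ by averaging over all values of the observation. We state its properties for $y\to+\infty$. The case $y\to-\infty$ follows by reflection.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $\|\ell_y-\ell_{y'}\|_\pi\le\Delta|y-y'|$. As $y\to\infty$, $\ell_y\pi\to\delta_b$ weakly and $\|\ell_y-e_y\|_\pi\to0$.
\item[(ii)] $B(r,\delta)<\infty$. If $\pi\{b\}>0$, then $\beta(\cdot,\delta)$ is bounded on $[0,\infty)$. If $\pi\{b\}=0$, then $\beta(y,1/2)\to\infty$ as $y\to\infty$.
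\item[(iii)] If $\beta(y,\delta)>A>0$, there is $\phi$ with $|\phi|\le1$, $T\phi(y)\ge\delta$ and $\|T\phi\|_\nu\le1/A$.
\item[(iv)] If $|\phi|\le1$, then $\|T(e^{vz}\phi)\|_\nu\le C_v\|T\phi\|_\nu^{1/2}$, with $C_v$ locally bounded in $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $|\partial_y\log\ell_y|\le\Delta$ on $[a,b]$. Also $e_y\pi\to\delta_b$, and $\ell_y$ is proportional to $e^{-z^2/2}e_y$.

(ii) Fubini's theorem gives
\begin{equation}\label{dual}
\sup_{\|\chi\|_\infty\le A}\int\phi\,(g*\chi)\,d\pi=A\|T\phi\|_\nu .
\end{equation}
Gaussian convolution is injective, so the functions $g*\chi$ are dense in $L^1(\pi)$. Hence $\beta(\cdot,\delta)$ is bounded on any set of $y$ for which the $\ell_y$ are precompact in $L^1(\pi)$. Bounded sets have this property by (i). So does $[0,\infty)$ if $b$ is an atom, since then $\ell_y\to{\bf 1}_{\{b\}}/\pi\{b\}$. If $b$ is not an atom, $\ell_y\pi$ concentrates on sets of vanishing $\pi$-measure, while $|g*\chi|\le\|\chi\|_\infty$.

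(iii) The distance from $\ell_y$ to the convex set $\{g*\chi:\|\chi\|_\infty\le A\}$ is at least $\delta$. The Hahn--Banach theorem and (\ref{dual}) give $\phi$ with $|\phi|\le1$ and $\delta+A\|T\phi\|_\nu\le T\phi(y)\le1$.

(iv) Since $e^{vz}g(y-z)=e^{vy+v^2/2}g(y+v-z)$, the left side equals $\int e^{vy-v^2/2}|T\phi(y)|\nu(y)dy$. Use the Cauchy--Schwarz inequality and $|T\phi|\le1$.
\end{proof}

\section{Contraction of the Bayesian estimator}

The identifiability condition of \cite{P} asks that $\theta\mapsto\nu_\theta$ be injective. A H\"older version of it gives (P) for reasonable priors. The proof is the usual change of measure (\cite{S}, \cite[Lemma 3.1]{P}).

\begin{lemma}\label{contraction}
Assume (M). Suppose that there are a bounded Borel function $f:\R\to\R^k$ and $\eta\in(0,1)$ such that, for all $\theta$ and $n$,
\[
d(\theta,\alpha)\le C|\nu_\theta(f)-\nu_\alpha(f)|^\eta,\qquad \E_\alpha\log(q^n_\alpha/q^n_u)\le Cn^{1-\eta}.
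\]
Then (P) holds at $\alpha$.
\end{lemma}

\begin{proof}
Let $R_n=\log(q_\alpha^n/q_u^n)$. Under $\PP_\alpha$, $e^{-R_n}$ is a martingale of mean one. So $R_n$ is a submartingale and $\E_\alpha R_n^+\le Cn^{1-\eta}+1$. Doob's inequality on dyadic blocks shows that, almost surely, $R_n\le n^{1-\eta/2}$ for large $n$. Put
\[
A_n=\Big\{\theta:\Big|\nu_\theta(f)-\frac1n\sum_{i\le n}f(Y_i)\Big|>n^{-\eta/8}\Big\}.
\]
By (F2),
\[
\E_\alpha[Z_n(A_n);\,R_n\le n^{1-\eta/2}]\le e^{n^{1-\eta/2}}\,\PP_u(\theta\in A_n)\le Ce^{n^{1-\eta/2}-cn^{1-\eta/4}},
\]
which is summable. Thus $Z_n(A_n)\to0$ almost surely. By (F2) again, $\alpha\notin A_n$ for large $n$, and then $d(\theta,\alpha)\le Cn^{-\eta^2/8}$ for all $\theta\notin A_n$.
\end{proof}

\section{Pathwise continuity of the optimal filter}

The estimates of \cite{LO} compare two filters through the errors made in one step. The first estimate below uses only the mean distance between the filters. For comparison, we also record an estimate in terms of
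\[
\rho_K(\theta,\alpha):=\sup_x\|K_\theta(x,\cdot)-K_\alpha(x,\cdot)\|.
\]

\begin{lemma}\label{key}
Assume (M). For every $m\ge1$ there is $C_m$ with the following property. If $n\ge m$ and $|Y_{n-m+1}|,\dots,|Y_n|\le r$, then for all $\theta,\alpha$ and $0<\delta\le1$,
\begin{align}
\|\Psi_n^\theta-\Psi_n^\alpha\|&\le4(1-\epsilon^2)^m+C_m\big(\delta+B(r,\delta)^m\rho(\theta,\alpha)\big),\label{key1}\\
\|\Psi_n^\theta-\Psi_n^\alpha\|&\le4(1-\epsilon^2)^m+C_m\,\rho_K(\theta,\alpha)\sup_{|y|\le r}\sup_{[a,b]}\ell_y .\label{key2}
\end{align}
\end{lemma}

\begin{proof}
By (F1), restarting both filters from $\mu$ at time $n-m$ costs at most $4(1-\epsilon^2)^m$. We may therefore take $n=m$, with observed values $y_1,\dots,y_m\in[-r,r]$.

Let $J_\theta$ be the law of $(Y_1,\dots,Y_m,X_m)$. We first show that
\begin{equation}\label{joint}
\|J_\theta-J_\alpha\|\le Cm\,\rho(\theta,\alpha).
\end{equation}
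The predictor $\Psi_{i-1}^\theta K_\theta$ is obtained from $\Psi_i^\theta$ by dividing by $g(Y_i-h)$ and normalizing. When $Y_i\in[0,1]$ this weight is bounded above and below, so that
\[
\|\Psi^\theta_{i-1}K_\theta-\Psi^\alpha_{i-1}K_\alpha\|\,{\bf 1}_{[0,1]}(Y_i)\le C\|\Psi_i^\theta-\Psi_i^\alpha\|.
\]
Given the earlier observations, $Y_i\in[0,1]$ has probability at least $c$. Hence the predictors, and with them the conditional laws of $Y_i$, are at $\PP_\alpha$-mean distance at most $C\rho(\theta,\alpha)$. Replacing these conditional laws one at a time gives $\int|q_\theta^m-q_\alpha^m|\le Cm\rho(\theta,\alpha)$. Replacing the conditional law of $X_m$ costs another $\rho(\theta,\alpha)$. This proves (\ref{joint}).

For $f_1,\dots,f_m\in L^1(\pi)$, define a signed measure on $E$ by
\[
U_\theta(f_1,\dots,f_m)(A)=\E_\theta\Big[{\bf 1}_A(X_m)\prod_{i=1}^mf_i(h(X_i))\Big].
\]
By (M), this multilinear map has norm at most $\epsilon^{-m}$. The measure $U_\theta(\ell):=U_\theta(\ell_{y_1},\dots,\ell_{y_m})$ has mass at least $\epsilon^m$, and its normalization is $\Psi_m^\theta$. Therefore
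\[
\|\Psi_m^\theta-\Psi_m^\alpha\|\le2\epsilon^{-m}\|U_\theta(\ell)-U_\alpha(\ell)\|.
\]
Choose $\chi_i$ with $\|\chi_i\|_\infty\le2B(r,\delta)$ and $\|\ell_{y_i}-g*\chi_i\|_\pi\le\delta$. Substituting $g*\chi_i$ for every $\ell_{y_i}$ changes each of the two measures by at most $\epsilon^{-m}((1+\delta)^m-1)$. After the substitution,
\[
U_\theta(g*\chi_1,\dots,g*\chi_m)(A)=\E_\theta\Big[{\bf 1}_A(X_m)\prod_{i=1}^m\chi_i(Y_i)\Big],
\]
so the two measures differ by at most $(2B(r,\delta))^m\|J_\theta-J_\alpha\|$. This gives (\ref{key1}).

For (\ref{key2}), replace $K_\theta$ by $K_\alpha$ in $U_\theta(\ell)$ one transition at a time. By (M), the $i$th replacement costs at most $\epsilon^{1-m}\rho_K(\theta,\alpha)\sup_{[a,b]}\ell_{y_i}$.
\end{proof}

\section{Stability in mean}

In \cite[Lemma 5.1]{P}, stability in mean is deduced from $\rho(\theta,\alpha)\to0$ and the following two hypotheses, which imply consistency.
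\begin{itemize}
\item[(H1)] There are balls ${\mathcal N}_n$ around $\alpha$, with radii decreasing to zero, and numbers $1\le p(n)=o(n)$, such that
\[
\sup_n\E_\alpha\Big[\Big(u({\mathcal N}_n)^{-1}\sup_{\theta\in{\mathcal N}_n}q_\alpha^n/q^n_\theta\Big)^{1/p(n)}\Big]<\infty.
\]
\item[(H2)] For each $\eta>0$ there is a weak neighborhood of $\nu_\alpha$ such that the following event has exponentially small $\PP_u$-probability: $d(\theta,\alpha)\ge\eta$, and the empirical measure of $Y_1,\dots,Y_n$ lies in the neighborhood.
\end{itemize}
The proof there bounds the expectation of $\int_{\mathcal N}\|\Psi_n^\theta-\Psi_n^\alpha\|Z_n(d\theta)$ by $\sup_{\theta\in\mathcal N}\rho(\theta,\alpha)$. But $Z_n$ is random, and it may select precisely those parameters whose filters are wrong on the observed record. Lemma \ref{key} excludes this under (M). In general it can happen.

\begin{theorem}\label{mean}
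(a) Assume (M). If $\rho(\theta,\alpha)\to0$ as $\theta\to\alpha$, and $\E_\alpha Z_n\{d(\theta,\alpha)>\eta\}\to0$ for every $\eta>0$, then the adaptive filter is stable in mean at $\alpha$.

(b) There is an identifiable instance of System \ref{sys}, with $E$ countable and $\Theta\subset\R$ compact and countable, and a prior $u$, such that (H1), (H2) and (P) hold at $\alpha=0$, $\rho(\theta,0)\le C|\theta|$, and
\[
\limsup_{n\to\infty}\E_0\|\Psi^u_n-\Psi^0_n\|=2.
\]
\end{theorem}

\begin{proof}
(a) By (\ref{key1}), $\limsup_n\E_\alpha\|\Psi_n^u-\Psi_n^\alpha\|$ is at most
\[
4(1-\epsilon^2)^m+C_m\Big(\delta+B(r,\delta)^m\sup_{d(\theta,\alpha)\le\eta}\rho(\theta,\alpha)\Big)+2m\sup_i\PP_\alpha(|Y_i|>r).
\]
Let $\eta\to0$, $r\to\infty$, $\delta\to0$ and $m\to\infty$, in this order.

(b) {\it The system.} Call the numbers $D=2^{4^j}$, $j\ge j_0$, levels, where $j_0$ is large. Each level is the fourth power of the previous one. For each level $D$ and each word $w\in\{0,1\}^{{\mathbb Z}/D{\mathbb Z}}$, choose a different number $\theta=\theta(D,w)\in[D^{-1/8},2D^{-1/8}]$. The set $\Theta$ consists of these numbers and $0$. The prior gives $\theta(D,w)$ a mass proportional to $D^{-2}2^{-D}$, and gives $0$ no mass.

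The discrete space $E$ has two {\it ordinary} states $0,1$, with $h(z)=z$. For each $\theta(D,w)$ it also has a cycle $C_\theta=\{(\theta,l):l\in{\mathbb Z}/D{\mathbb Z}\}$, with $h(\theta,l)=w_l$. Let ${\sf b}_\theta$ be the law on $\{0,1\}$ with mean $\frac12+\theta$. Put $X_0=0$, $K_0(x,\cdot)={\sf b}_0$, and
\begin{align*}
\lambda_\theta&=(1-D^{-3}){\sf b}_\theta+D^{-3}\,{\rm Unif}(C_\theta),\\
K_\theta((\theta,l),\cdot)&=(1-D^{-1})\delta_{(\theta,l+1)}+D^{-1}\lambda_\theta,\qquad K_\theta(x,\cdot)=\lambda_\theta\quad(x\notin C_\theta).
\end{align*}
Each kernel is mixing, since $D^{-1}\lambda_\theta\le K_\theta(x,\cdot)\le2D^4\lambda_\theta$. The stationary mass of $C_\theta$ depends only on $D$ and is at most $2D^{-2}$. So the stationary mean of $h$ is at least $\frac12+\frac\theta2$, and for fixed $(D,w)$ it is strictly increasing in $\theta$. We choose the numbers $\theta(D,w)$ successively so that these means are distinct. The system is then identifiable.

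{\it Continuity.} Call a time at which the state is drawn from $\lambda_\theta$ a renewal. If $X_n\in C_\theta$, the last renewal occurred at some time $i\le n$ and produced some $(\theta,l)$. Compare this event with the event that $i$ is a renewal and $X_i,\dots,X_n$ are ordinary. The ratio of their conditional probabilities given the observations is at most
\[
R_{il}=D^{-4}\prod_{t=i}^n\frac{g(Y_t-w_{l+t-i})}{(1-D^{-3})({\sf b}_\theta*g)(Y_t)}.
\]
Hence $\Psi_n^\theta(C_\theta)\le\sum_{i,l}\min(1,R_{il})\le\sum_{i,l}R_{il}^{1/2}$. Under $\PP_0$ the observations are independent with density ${\sf b}_0*g$, whose Hellinger affinity with $g$ and with $g(\cdot-1)$ is less than one. Also ${\sf b}_\theta\ge(1-2\theta){\sf b}_0$. For large $j_0$ there is therefore a fixed $\varrho<1$ with $\E_0R_{il}^{1/2}\le D^{-2}\varrho^{n-i+1}$, and so $\E_0\Psi_n^\theta(C_\theta)\le C/D$. On the ordinary states $\Psi_n^\theta$ is proportional to $g(Y_n-\cdot){\sf b}_\theta$. It follows that $\rho(\theta,0)\le C/D+C\theta\le C\theta$.

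{\it Hypotheses (H1) and (H2).} Keeping only the ordinary paths gives $q_\theta^n\ge e^{-Cn\theta}q_0^n$. The ball of radius $n^{-1/2}$ has prior mass at least $cn^{-C}$. So (H1) holds with $p(n)=\sqrt n$. Only finitely many parameters lie outside a neighborhood of $0$, and each has $\nu_\theta\ne\nu_0$. Applying (F2) to bounded continuous functions that separate them from $\nu_0$ gives (H2).

{\it Contraction.} Let $D_n$ be the least level that is at least $n$; thus $D_n\le n^4$ for large $n$. At this level, the chain enters its cycle at time $1$ and has no further renewal up to time $n$ with probability at least $D_n^{-3}/4$. After averaging over $w$, the symbols that it reads are independent and fair. Hence $q_u^n\ge cD_n^{-5}q_0^n$. For every event $A$ and every $G\in\sigma(Y_1,\dots,Y_n)$, this gives
\begin{equation}\label{change}
\E_0\big[{\bf 1}_G\,\PP_u(A\mid Y_1,\dots,Y_n)\big]\le CD_n^5\,\PP_u(A\cap G).
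\end{equation}
Let $G_n$ be the event that the average of $Y_1,\dots,Y_n$ is at most $\frac12+n^{-1/8}$. Then $\sum_n\PP_0(G_n^c)<\infty$. At levels $D\le n^{1/4}$, (F2) and the Gaussian tail bound give, for large $n$,
\begin{equation}\label{small}
\PP_\theta(G_n)\le Ce^{-cn\theta^2/D^2}\le e^{-n^{1/3}}.
\end{equation}
By (\ref{change}), the posterior mass of these levels tends to zero almost surely. All other parameters are at most $2n^{-1/32}$, so (P) holds.

{\it Instability.} Let $n$ be a level, so that $D_n=n$, and put $n'=\lceil n^{1/3}\rceil$. Let $G_n'$ be the event that the averages of the first $n'$ and of the last $n'$ observations are both at most $\frac12+\frac12n^{-1/8}$. Then $\PP_0(G_n')\to1$.

Take $\theta$ of level $n$. On the ordinary states every row of $K_\theta$ is at most ${\sf b}_\theta$. So the probability that $G_n'$ occurs and one of the two windows contains only ordinary states is at most $Ce^{-cn^{1/12}}$. If both windows meet $C_\theta$ and $X_n$ is ordinary, the chain enters $C_\theta$ in the first window and leaves it in the last. This has probability at most $(n'n^{-3})(n'n^{-1})$. Level $n$ has prior mass $O(n^{-2})$, and the higher levels have mass $O(n^{-8})$. With (\ref{small}), we obtain
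\[
\PP_u(\{X_n\hbox{ is ordinary}\}\cap G_n\cap G_n')=O(n^{-16/3}).
\]
By (\ref{change}), $\E_0\Psi_n^u(\{0,1\})\to0$ along the levels, whereas $\Psi_n^0(\{0,1\})=1$.
\end{proof}

\section{Growth of the amplification factor}

We say that $\pi$ has {\it edge exponent} $\gamma\ge0$ if it has a density on $(a,b)$ lying between two positive multiples of $\exp(-{\rm dist}(z,\{a,b\})^{-\gamma})$. Edge exponent $0$ means a density bounded above and below. Put
\[
\kappa(\gamma)=\frac{1+2\gamma}{2+2\gamma}\in[\tfrac12,1).
\]

\begin{lemma}\label{growth}
Fix $0<\delta\le1/10$ and let $r\to\infty$.
\begin{enumerate}
\item[(i)] For every profile, $\log B(r,\delta)=o(r\log r)$.
\item[(ii)] If $\pi$ has edge exponent $\gamma$, then $\log B(r,\delta)$ lies between two positive multiples of $r^{\kappa(\gamma)}\log r$.
\item[(iii)] Let $y_1,y_2,\dots$ be a sequence in which each term is sufficiently large in terms of its index and the preceding terms. Then there is a profile on $[0,1]$ with $\log B(y_k,1/10)\ge c\,2^{-k}y_k\log y_k$ for all large $k$.
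\end{enumerate}
\end{lemma}

\begin{proof}
By reflection and Lemma \ref{basic}(ii), it is enough to estimate $\beta(y,\delta)$ for large positive $y$. We may then assume $\|\ell_y-e_y\|_\pi\le\delta/4$.

{\it Upper bounds.} Suppose that $N$ is large and $P$ is a polynomial with
\begin{equation}\label{approx}
\deg P\le N,\qquad\sup_{[a,b]}|P|\le e^N,\qquad\|e_y-P\|_\pi\le\delta/2.
\end{equation}
Its coefficients are at most $C^N$. The real polynomial $\tilde P(x)=\E P(x+\ii V_1)$ satisfies $g*\tilde P=P$ and $|\tilde P(x)|\le C^N(N+|x|)^N$. For $\chi=\tilde P{\bf 1}_{[-N,N]}$ and $z\in[a,b]$,
\[
|g*\chi(z)-P(z)|\le\int_{|x|>N}(C|x|)^Ng(x-z)\,dx\le\delta/4 .
\]
So (\ref{approx}) implies $\log\beta(y,\delta)\le CN\log N$.

Write $R=\Delta y$ and $s=(b-z)/\Delta=\sin^2(\vartheta/2)$. Then
\[
e_y=e^{H(y)}e^{-Rs},\qquad H(y)=-\log\int e^{-y(b-z)}\pi(dz).
\]
Here $0\le H(y)=o(y)$, because $b$ is in the support of $\pi$. Let $W$ be the difference of two independent Poisson variables of mean $R/4$. Then $e^{-Rs}=\E\cos(W\vartheta)$, and $\E e^{tW}\le e^{Rt^2/2}$ for $|t|\le1$. Thus $P_N=\E[\cos(W\vartheta);|W|\le N]$ is a polynomial in $s$ of degree at most $N$, and for $N\le R$,
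\begin{equation}\label{cheb}
|P_N|\le1,\qquad|e^{-Rs}-P_N|\le2e^{-N^2/(2R)}\qquad(0\le s\le1).
\end{equation}
Take $N=\lceil(2R(H(y)+\log(4/\delta)))^{1/2}\rceil$. For large $y$ we have $H(y)\le N\le R$, and $e^{H(y)}P_N$ satisfies (\ref{approx}). Hence
\begin{equation}\label{upper}
\log\beta(y,\delta)\le C\sqrt{y(1+H(y))}\,\log y .
\end{equation}
This proves (i). If $\gamma>0$, integrating only over $1\le(b-z)y^{1/(1+\gamma)}\le2$ shows that $H(y)\le4y^{\gamma/(1+\gamma)}$ for large $y$. Then (\ref{upper}) is the upper bound in (ii).

For $\gamma=0$, (\ref{upper}) loses a factor $\sqrt{\log y}$, which we remove by localization. Let $\eta>0$ be small, $N_1=\lceil\eta\sqrt R\rceil$, and
\[
F=\Big(\frac{\sin(N_1\vartheta/2)}{N_1\sin(\vartheta/2)}\Big)^4 .
\]
This is a polynomial in $s$ of degree less than $2N_1$, with $0\le F\le\min\{1,(N_1^2s)^{-2}\}$. Since $\sqrt F$ is an average of functions $\cos j\vartheta$ with $|j|<N_1$, we also have $1-F\le4N_1^2s$. Choose $N$ of order $\sqrt R$ so that the error in (\ref{cheb}) is at most $\eta^4$. Then
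\[
\int_0^1|e^{-Rs}-FP_N|\,ds\le\frac{4N_1^2}{R^2}+\frac{2\eta^4}{N_1^2}\le\frac{C\eta^2}R .
\]
The density of $\pi$ is bounded and $e^{H(y)}\le CR$. For small $\eta$, the polynomial $e^{H(y)}FP_N$ therefore satisfies (\ref{approx}) with a degree bound of order $\sqrt y$.

{\it Lower bounds.} Suppose that
\begin{equation}\label{far}
\|e_y-P\|_\pi\ge1/4\quad\hbox{for all polynomials $P$ of degree at most $N$}.
\end{equation}
The orthogonality relations for Hermite polynomials give $\int|g^{(N)}|\le\sqrt{N!}$. So, on $[a,b]$, $g*\chi$ is within $\|\chi\|_\infty\Delta^N/\sqrt{N!}$ of its Taylor polynomial of degree $N-1$. If $\|\ell_y-g*\chi\|_\pi\le\delta$, this quantity must be at least $1/10$. Thus (\ref{far}) implies
\begin{equation}\label{lower}
\beta(y,\delta)\ge\tfrac1{10}\Delta^{-N}\sqrt{N!}\,.
\end{equation}

To verify (\ref{far}), put $a'=(a+b)/2$. Suppose that $0\le s\le\Delta/4$ and that $\pi$ has density at least $w$ on $[a',b-s]$. Markov's inequality for the derivative of a polynomial bounds the supremum of $|P|$ on this interval by $CN^2$ times its integral. Chebyshev's bound on growth outside an interval then gives
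\[
\sup_{[a',b]}|P|\le CN^2e^{CN\sqrt s}\,w^{-1}\|P\|_\pi
\]
(for both inequalities see \cite[Section 5.1]{BE}). Let $I\subset[a',b]$ have $e_y\pi$-mass at least $3/4$. If $\|e_y-P\|_\pi<1/4$, then $\|P\|_\pi\le2$ and $\int_I|P|d\pi\ge1/2$. Consequently (\ref{far}) holds whenever
\begin{equation}\label{test}
C_1N^2e^{C_1N\sqrt s}\,\pi(I)<w,
\end{equation}
where $C_1$ depends only on $\Delta$.

For $\gamma=0$, take $s=0$, $I=[b-C/y,b]$ with $C$ large, and $N=\lfloor c\sqrt y\rfloor$ with $c$ small. For $\gamma>0$, take $s=10y^{-1/(1+\gamma)}$ and $I=[b-s/2,b]$. The $e_y\pi$-mass outside $I$ is at most $e^{H(y)-ys/2}\to0$, and $\pi(I)/w\le C\exp(-(2^\gamma-1)s^{-\gamma})$. So (\ref{test}) holds with $N=\lfloor cs^{-\gamma-1/2}\rfloor$. In both cases $N$ has order $y^{\kappa(\gamma)}$, and (\ref{lower}) completes (ii).

For (iii), let $s_k=4^{-k}$, $w_0=1$ and $w_k=e^{-y_ks_k/4}$ for $k\ge1$. We may assume that $w_k$ decreases. Let $\pi$ have density proportional to $w_k$ on $[1-s_k,1-s_{k+1})$, $k\ge0$. Take $y=y_k$, $s=s_k$ and $I=[1-s_k,1]$. Before normalization, the integral of $e^{-y(1-z)}$ is at least $\frac s4e^{-3ys/4}$ over $I$ and at most $e^{-ys}$ over its complement. So $I$ has $e_y\pi$-mass at least $3/4$ if $y_k$ is large. Moreover $\pi(I)/w\le w_k/w_{k-1}$. With $N=\lfloor2^{-k}y_k/(8C_1)\rfloor$, condition (\ref{test}) follows from $C_1N^2e^{-y_ks_k/8}<w_{k-1}$, which holds for large $y_k$. Now apply (\ref{lower}).
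\end{proof}

\section{Almost sure stability of the adaptive filter}

From now on $L(t)=\log(1/t)$. We first describe the failure that our examples exhibit.

\begin{definition}
Consider an identifiable instance of System \ref{sys} in which $\Theta$ is a compact interval, the prior is uniform, (M) holds, and (P) holds at every point. We call it {\bf pathwise unstable} if:
\begin{enumerate}
\item[(U1)] at every $\alpha$ the adaptive filter is stable in mean, but $\limsup_n\|\Psi^u_n-\Psi_n^\alpha\|\ge c$, $\PP_\alpha$-a.s., for a fixed $c>0$;
\item[(U2)] for any sequence of probability measures $\hat\Psi_n$ depending measurably on $Y_1,\dots,Y_n$, we have $\PP_\alpha(\|\hat\Psi_n-\Psi^\alpha_n\|\to0)=0$ for almost every $\alpha$.
\end{enumerate}
\end{definition}

In the next construction the observations are independent, but the state carries unobserved coordinates. These respond to a run of $m$ large observations. At the end of the run, one of them points in a direction that depends on $\theta$ at a scale which the data cannot yet resolve.

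\begin{lemma}\label{example}
Let $\pi$ be a profile, $m\ge1$, $c_0>0$, $y_k\to\infty$ and $t_k\downarrow0$. Suppose that the real Borel functions $\phi_k$ on $[a,b]$ satisfy
\begin{equation}\label{hyp}
\sum_k|\phi_k|\le\frac1{4m},\qquad T\phi_k(y_k)\ge2c_0,\qquad4my_k^2\le L(t_k).
\end{equation}
Then there is a pathwise unstable system with profile $\pi$ such that, for all $\theta,\alpha$ and $t=|\theta-\alpha|$,
\begin{align}
\rho(\theta,\alpha)&\le Ct+C\sum_k\min(1,t/t_k)\,\|\phi_k\|_\pi\,\|T\phi_k\|_\nu^{(m-1)/2},\label{mod1}\\
\rho_K(\theta,\alpha)&\le Ct+C\sum_k\min(1,t/t_k)\,\|\phi_k\|_\pi.\label{mod2}
\end{align}
\end{lemma}

\begin{proof}
{\it The system.} Let $\Theta=[0,\theta_0]$, where $\theta_0=\min\{1,c_0/(2\Delta)\}$. A state is a pair $(z,s)$, where $z\in[a,b]$ and $s=(s_{jk})_{1\le j\le m,\,k\ge1}$ is an array of complex numbers of modulus one. The state space is compact in the product topology. Put $h(z,s)=z$, and let $\mu=\lambda$ be the product of $\pi$ and Haar measure. Set
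\[
s_{0k}=1,\qquad c_{jk}(\theta)=1\quad(j<m),\qquad c_{mk}(\theta)=e^{\ii\theta/t_k}.
\]
The density of $K_\theta((z,s),\cdot)$ with respect to $\lambda$, at the point $(z',s')$, is
\begin{equation}\label{kernel}
e_\theta(z')\Big(1+2\,{\rm Re}\sum_{j=1}^m\sum_kc_{jk}(\theta)\,\phi_k(z')\,s_{j-1,k}\,\overline{s'_{jk}}\Big).
\end{equation}
The bracket lies in $[\frac12,\frac32]$ and has Haar integral one in $s'$. So this is a Markov kernel and (M) holds. It is Feller by dominated convergence, and (\ref{mod2}) is immediate.

The variables $h(X_n)$, $n\ge1$, are independent with law $e_\theta\pi$. The observations are therefore independent, and
\begin{equation}\label{score}
|\partial_\theta\log q_\theta^n|\le n\Delta.
\end{equation}
In particular $q_u^n\ge(c/n)q_\alpha^n$ for every $\alpha$. For $f={\bf 1}_{(0,\infty)}$, the derivative of $\nu_\theta(f)$ is the covariance under $e_\theta\pi$ of the strictly increasing functions $z$ and $g*f(z)$. It is bounded below on $\Theta$ by a positive constant. Hence the system is identifiable, and Lemma \ref{contraction} gives (P) at every point.

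{\it The filter.} Since $g(y-\cdot)e_\theta$ is proportional to $\ell_{y+\theta}$, the filter recursion gives
\[
\Psi_n^\theta(s_{jk})=c_{jk}(\theta)\,T\phi_k(Y_n+\theta)\,\Psi_{n-1}^\theta(s_{j-1,k}).
\]
By induction, the density of $\Psi_n^\theta$ with respect to $\lambda$ is
\[
\ell_{Y_n+\theta}(z)\Big(1+2\,{\rm Re}\sum_{j=1}^{m\wedge n}\sum_kc_{jk}(\theta)\,\phi_k(z)\,\overline{s_{jk}}\prod_{i=1}^{j-1}T\phi_k(Y_{n-i}+\theta)\Big).
\]
First replace $\theta$ by $\alpha$ in all arguments of the form $Y_i+\theta$. By Lemma \ref{basic}(i) and (\ref{hyp}), this costs at most $Ct$ in norm. Then replace it in the coefficients $c_{mk}$. This costs nothing if $n<m$, and otherwise at most
\[
4\sum_k\min(1,t/t_k)\;(T|\phi_k|)(Y_n+\alpha)\prod_{i=1}^{m-1}|T\phi_k(Y_{n-i}+\alpha)|.
\]
For any bounded $\phi$ we have $\E_\alpha|T\phi(Y_i+\alpha)|=\|T(e_\alpha\phi)\|_\nu$. For $\phi=|\phi_k|$ this is at most $C\|\phi_k\|_\pi$. For $\phi=\phi_k$ it is at most $C\|T\phi_k\|_\nu^{1/2}$, by Lemma \ref{basic}(iv). Independence now gives (\ref{mod1}). Since $\sum_k\|\phi_k\|_\pi<\infty$, the bound tends to zero with $t$. Theorem \ref{mean}(a) gives stability in mean.

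{\it Instability.} Let $I_k=[y_k,y_k+\theta_0]$. By Lemma \ref{basic}(i), $T\phi_k(y+\theta)\ge c_0$ for $y\in I_k$ and $\theta\in\Theta$. Let $\tau_k$ be the first time at which the last $m$ observations all lie in $I_k$. It is almost surely finite, and $\tau_k\to\infty$ because $y_k\to\infty$. For large $k$, a given block of $m$ observations lies in $I_k$ with probability at least $e^{-my_k^2}\ge t_k^{1/4}$. Considering disjoint blocks, we get
\begin{equation}\label{hit}
\inf_\alpha\PP_\alpha(\tau_k\le t_k^{-1/2})\to1.
\end{equation}

Suppose that $n=\tau_k\le t_k^{-1/2}$. Then
\[
\Psi_n^\theta(s_{mk})=e^{\ii\theta/t_k}G(\theta),\qquad G(\theta)=\prod_{i=0}^{m-1}T\phi_k(Y_{n-i}+\theta)\in[c_0^m,1],
\]
and $|G'|\le m\Delta$. By (\ref{score}), the density $p$ of $Z_n$ satisfies $\int|p'|\le n\Delta$ and $\sup p\le Cn$. Integration by parts gives
\[
|\Psi_n^u(s_{mk})|=\Big|\int_\Theta e^{\ii\theta/t_k}G(\theta)p(\theta)\,d\theta\Big|\le Cnt_k\le Ct_k^{1/2},
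\]
whereas $|\Psi_n^\alpha(s_{mk})|\ge c_0^m$. By (\ref{hit}), this happens for infinitely many $k$ almost surely. This proves (U1).

For (U2), fix $\eta<c_0^m/2$ and take $n$ as above. If $\|\hat\Psi_n-\Psi_n^\theta\|\le\eta$, then $e^{\ii\theta/t_k}$ lies in an arc of length $C\eta$ determined by the observations. Divide $\Theta$ into periods of length $2\pi t_k$. The $Z_n$-mass of these $\theta$ is then seen to be at most
\[
C\eta+Ct_k\Big(\sup p+\int|p'|\Big)\le C\eta+Ct_k^{1/2}.
\]
By Fatou's lemma and (\ref{hit}),
\[
\PP_u(\|\hat\Psi_n-\Psi_n^\theta\|\to0)\le\liminf_k\PP_u(\|\hat\Psi_{\tau_k}-\Psi_{\tau_k}^\theta\|\le\eta)\le C\eta .
\]
Let $\eta\to0$ and apply Fubini's theorem.
\end{proof}

Duality supplies one function $\phi_k$ for each scale. To place all scales in one uniformly mixing kernel, we must make these functions nearly disjoint.

\begin{lemma}\label{converse}
Let $\pi$ be a profile and $\omega$ a modulus. Suppose that there are $\delta>0$, an integer $M\ge1$ and $t_k\downarrow0$ with
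\begin{equation}\label{bad}
B\Big(\sqrt{L(t_k)/(28M)},\,\delta\Big)^M\,\omega(t_k)>1 .
\end{equation}
Then there is a pathwise unstable system with profile $\pi$ that satisfies (C$_\omega$) at every point, for the Euclidean metric.
\end{lemma}

\begin{proof}
Put $A_k=\omega(t_k)^{-1/M}$, so that $A_k\to\infty$. For large $k$ there is $y_k$ with $28My_k^2\le L(t_k)$ and $\beta(y_k,\delta)>A_k$. By Lemma \ref{basic}(ii), after passing to a subsequence and reflecting if necessary, $y_k\to+\infty$ and $\pi\{b\}=0$. Lemma \ref{basic}(iii) gives $f_k$ with
\[
|f_k|\le1,\qquad Tf_k(y_k)\ge\delta,\qquad\|Tf_k\|_\nu\le1/A_k.
\]
Choose $b_k\in(a,b)$ increasing to $b$, so that $(b_k,b]$ has $\pi$-mass at most $1/A_k$ and $\ell_{y_k}\pi$-mass at most $\delta/4$.

We select indices $k(1)<k(2)<\cdots$ and numbers $v_i\ge0$ inductively, and set
\[
\psi_i(z)=f_{k(i)}(z)\,e^{v_i(z-b)}\,{\bf 1}_{[a,b_{k(i)}]}(z).
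\]
Take $v_1=0$. For $i>1$, take $v_i$ so large that $e^{v_i(b_{k(i-1)}-b)}\le2^{-i}$. Once $v_i$ is fixed, parts (i) and (iv) of Lemma \ref{basic} allow us to take $k=k(i)$ so large that
\[
\int(1-e^{v_i(z-b)})\ell_{y_k}\,d\pi\le\frac\delta4,\qquad\|T(e^{v_i(z-b)}f_k)\|_\nu+A_k^{-1}\le A_k^{-1/3}.
\]
Then $T\psi_i(y_{k(i)})\ge\delta/2$ and $\|T\psi_i\|_\nu\le A_{k(i)}^{-1/3}$. For $i>1$, $|\psi_i|$ is at most $1$ on $(b_{k(i-1)},b_{k(i)}]$ and at most $2^{-i}$ elsewhere. Since $\psi_1$ vanishes beyond $b_{k(1)}$, we have $\sum_i|\psi_i|\le2$.

Renumber along the subsequence, and put $m=6M+1$ and $\phi_k=\psi_k/(8m)$. Then (\ref{hyp}) holds with $c_0=\delta/(32m)$, and
\[
\|T\phi_k\|_\nu^{(m-1)/2}\le A_k^{-M}=\omega(t_k).
\]
Concavity and monotonicity give $\min(1,t/t_k)\omega(t_k)\le\omega(t)$, and $t\le C\omega(t)$ for $t\le1$. Since $\sum_k\|\phi_k\|_\pi<\infty$, (\ref{mod1}) gives (C$_\omega$).
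\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\pi$ be a compactly supported probability measure on $\R$ that is not a point mass, and let $\omega$ be a modulus. Consider the condition
\begin{equation}\label{crit}
\lim_{t\downarrow0}\frac{\log B\big(A\sqrt{\log(1/t)},\,\delta\big)}{\log(1/\omega(t))}=0\qquad\hbox{for all }A,\delta>0.
\end{equation}
\begin{enumerate}
\item If (\ref{crit}) holds, then the adaptive filter is almost surely stable at $\alpha$ in every instance of System \ref{sys} that satisfies (M) with profile $\pi$, and (P) and (C$_\omega$) at $\alpha$.
\item If (\ref{crit}) fails, there is a pathwise unstable system with profile $\pi$ that satisfies (P) and (C$_\omega$) at every point, for a metric $d(\theta,\theta')=|\theta-\theta'|^{1/J}$ with some $J\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost surely, $\max_{i\le n}|Y_i|\le r_n:=2\sqrt{\log n}$ for large $n$. Apply (\ref{crit}) with $t=n^{-\zeta}$ and $A=2/\sqrt\zeta$. It gives $B(r_n,\delta)^m\omega(n^{-\zeta})\to0$ for all $m$ and $\delta$. Integrating (\ref{key1}) against $Z_n$ and using (P) and (C$_\omega$), we obtain
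\[
\limsup_n\|\Psi_n^u-\Psi^\alpha_n\|\le4(1-\epsilon^2)^m+C_m\delta .
\]
Let $\delta\to0$ and then $m\to\infty$.

If (\ref{crit}) fails, there are $A$, $\delta$, an integer $M$ and $t_k\downarrow0$ with $B(A\sqrt{L(t_k)},\delta)^M\omega(t_k)>1$. Let $J=\max(1,28MA^2)$. The modulus $t\mapsto\omega(t^{1/J})$ satisfies (\ref{bad}) along the sequence $t_k^J$, and Lemma \ref{converse} applies. The change of metric only changes the exponent in (P).
\end{proof}

\begin{corollary}\label{explicit}
Write $L=\log(1/t)$ and let $t\downarrow0$.
\begin{enumerate}
\item Condition (\ref{crit}) holds for every modulus if and only if $a$ and $b$ are both atoms of $\pi$.
\item If $\pi$ has edge exponent $\gamma\ge0$, then (\ref{crit}) is equivalent to
\[
\frac{\log(1/\omega(t))}{L^{(1+2\gamma)/(4+4\gamma)}\,\log L}\longrightarrow\infty .
\]
\item Condition (\ref{crit}) holds for every profile if and only if
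\[
\liminf\frac{\log(1/\omega(t))}{L^{1/2}\log L}>0 .
\]
\end{enumerate}
When the condition in 2 or 3 fails, the unstable system can be taken with the Euclidean metric.
\end{corollary}

\begin{proof}
If both endpoints are atoms, $B(\cdot,\delta)$ is bounded by Lemma \ref{basic}(ii). Otherwise $1/B(\sqrt{L(t)},1/2)\to0$, and any modulus that dominates this function near zero violates (\ref{crit}).

The equivalence in 2 is Lemma \ref{growth}(ii), since $B$ is nonincreasing in $\delta$. Write $\kappa=\kappa(\gamma)$. For each $M$ and all sufficiently large $L$,
\[
M\log B\big(\sqrt{L/(28M)},\,1/10\big)\ge cM^{1-\kappa/2}L^{\kappa/2}\log L,
\]
with $c$ independent of $M$. So if the ratio in 2 is bounded along a sequence, (\ref{bad}) holds for large $M$.

Sufficiency in 3 is Lemma \ref{growth}(i). If the lower limit is zero, choose $t_k$ with $\log(1/\omega(t_k))\le4^{-k}L(t_k)^{1/2}\log L(t_k)$, decreasing so fast that Lemma \ref{growth}(iii) applies to $y_k=\sqrt{L(t_k)/28}$. For the resulting profile, (\ref{bad}) holds with $M=1$ for all large $k$.
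\end{proof}

Finally, the modulus may be imposed on the kernels instead of the filters. The threshold is then different.

\begin{theorem}
Let $\pi$ have a density bounded above and below on $[a,b]$. Replace (C$_\omega$) by the condition $\rho_K(\theta,\alpha)\le C\omega(d(\theta,\alpha))$. Then both parts of Theorem \ref{main} hold, with $J=1$, when (\ref{crit}) is replaced by
\[
\lim_{t\downarrow0}\omega(t)\sqrt{\log(1/t)}=0 .
\]
\end{theorem}

\begin{proof}
For $y\ge1$, $\ell_y(z)$ lies between two positive multiples of $ye^{-y(b-z)}$, and similarly for $y\le-1$. In particular $\ell_y\le C(1+|y|)$. The first part follows as before, with (\ref{key2}) in place of (\ref{key1}).

Conversely, suppose that $\omega(t_k)\sqrt{L(t_k)}\ge c$ with $t_k\downarrow0$, and put $y_k=\frac12\sqrt{L(t_k)}$. Pass to a subsequence on which $y_1$ is large and each of $y_k$, $1/\omega(t_k)$ and $\omega(t_k)/t_k$ at least doubles at every step. The functions $\phi_k=\frac14{\bf 1}_{(b-2/y_k,\,b-1/y_k]}$ satisfy (\ref{hyp}) with $m=1$, and $\|\phi_k\|_\pi\le C\omega(t_k)$. Summing the geometric series over $t_k\le t$ and over $t_k>t$ gives
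\[
\sum_k\min(1,t/t_k)\,\omega(t_k)\le4\omega(t).
\]
The result follows from Lemma \ref{example} and (\ref{mod2}).
\end{proof}

\end{document}
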